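# The Computational Cost of Conditional Coverage in High-dimensional Quantile Tensor Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A fitted conditional quantile should cover the response with a prescribed probability at each covariate value. We determine how accurately this can be done, with and without a computational constraint, when the covariate is a tensor and the coefficient has a sparse Tucker decomposition. For order $K$, side length $d$, fixed ranks and factor sparsity $s$, the minimax mean absolute coverage error is of order $\sqrt{s\log(2d/s)/n}$, however heteroscedastic the errors are. Let $D=\min(s,\sqrt d)^K$, and let $\kappa$ measure the ratio of the upper to the lower bound on the error density. We give polynomial-time algorithms that need no initial estimate and attain

$$\max\Big\{\sqrt{D/n},\ \min\big\{\kappa^{1/3}\sqrt{D/n},\ (D/n)^{1/4},\ D^2/n\big\}\Big\}$$

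up to a factor $n^\eta$, for any $\eta>0$. We prove a matching lower bound in the low-degree framework, with independent standard normal covariates. In this framework, heteroscedasticity alone creates a statistical-computational gap, even for sparse vectors and low-rank matrices. For $d\times d$ matrices the gap lasts until $n\approx d^3$, far beyond the number of coefficients.

**Keywords:** Conditional coverage, Heteroscedasticity, Quantile regression, Statistical-computational gap, Tucker decomposition

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) models one conditional quantile of the response and leaves the rest of the conditional law free. This makes it the usual tool for prediction bounds under heteroscedastic noise. When the covariates are images or other arrays, the number of coefficients often exceeds the sample size, and a sparse (Belloni and Chernozhukov, 2011) or low-rank structure must be imposed.

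Mean regression on tensors has been studied through the CP decomposition (Zhou et al., 2013), the Tucker decomposition (Li et al., 2018) and its sparse version (A. Zhang et al., 2020). For order $K$ and side length $d$, efficient methods use about $d^{K/2}$ observations. Luo and Zhang (2024) gave low-degree evidence that this is necessary, and Choo and d'Orsi (2021) treated the related problem of sparse tensor PCA. For sparse vectors and low-rank matrices with a well-conditioned design, convex methods are rate optimal. The known gaps for sparse vectors come from ill-conditioned designs (Y. Zhang et al., 2014; Kelner et al., 2024), or from outliers and latent mixtures (Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023).

Lu et al. (2020) introduced sparse Tucker quantile regression. They bounded the Frobenius error of a global minimizer of a nonconvex objective, and asked for efficient algorithms with guarantees. Lu et al. (2024) analysed convex regularization. Shen et al. (2022) obtained optimal rates from a warm start, assuming a Gaussian design and independent errors with finite moments.

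These results concern the coefficient. For prediction, what matters is whether the fitted quantile covers the response with the right conditional probability. The two goals are equivalent when the conditional error density is bounded above and below by constants. The conversion loses the ratio $\kappa$ of these bounds, and $\kappa$ is large when the noise is strongly heterogeneous or the response has near ties. We ask whether this loss is real. It turns out to be avoidable statistically but only partly avoidable computationally. Our contributions are as follows.

- We show that the minimax coverage error does not depend on $\kappa$ (Theorem 1).
- We give two polynomial-time algorithms (Theorems 2 and 3). They allow unknown design covariance and errors that depend on the covariates. They need no moments of the errors, no lower bound on singular values and no initial estimate. The first also attains the Frobenius rate in Theorem 2 of Lu et al. (2020), up to logarithms.
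- We prove a low-degree lower bound that matches the algorithms in every exponent (Theorem 4). Under strong heteroscedasticity, the polynomial-time error decreases first like $n^{-1/4}$, then like $n^{-1}$, and only then like $n^{-1/2}$. To our knowledge, these rates are new even for sparse linear quantile regression.

Several tools come from earlier work. Our selection rule is related to regression depth (Rousseeuw and Hubert, 1999; Gao, 2020) and minimum distance selection (Devroye and Lugosi, 2001). The first algorithm combines random playout (Rakhlin et al., 2012), restarts (Juditsky and Nesterov, 2014) and the confidence boosting of Hsu and Sabato (2016). C. Zhang et al. (2020) used restarted online learning in a similar way for noisy sparse halfspaces. Our relaxation for odd orders follows Hopkins et al. (2015) and Barak and Moitra (2016). The lower bound uses a hidden direction (Diakonikolas et al., 2017) along which some observations have very small variance (Bandeira et al., 2020; Kelner et al., 2024). The main new step shows that, once first-order progress stops, any remaining coverage error forces such a direction to exist.

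Section 2 describes the model and the algorithms. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

## 2. Models and estimation

### 2.1 Preliminaries

We use the tensor notation of Kolda and Bader (2009). The Euclidean norm is $\|\cdot\|$, and the Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_*$. We set $\operatorname{sgn}(t)=1$ for $t>0$ and $-1$ otherwise. The letter $g$ denotes a standard normal vector, and $L=\log n$. The order $K$, the rank bound $r$ and the level $\tau\in(0,1)$ are fixed. Eigendecompositions and semidefinite programs of polynomial size count as polynomial-time operations.

Let $\mathcal X\in\mathbb R^{d\times\cdots\times d}$ have $p=d^K$ entries, and put $x=(1,\operatorname{vec}\mathcal X)$. We observe $n$ independent copies of $(x,y)$, where

$$y=x^T\beta^*+\varepsilon,\qquad P(\varepsilon\le 0\mid x)=\tau,\qquad \beta^*\in\Omega. \tag{1}$$

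Here $\Omega$ consists of the vectors $(\mu,\operatorname{vec}\mathcal A)$ with

$$\mathcal A=\mathcal G\times_1U_1\cdots\times_KU_K,$$

where each $U_k\in\mathbb R^{d\times r}$ has at most $s$ nonzero rows. The choice $s=d$ gives the nonsparse Tucker model. We allow $K=1$, which is sparse linear quantile regression, provided that $s\le\sqrt d$. Put

$$D=\min(s,\sqrt d)^K .$$

The **coverage error** of a predictor $q$ is

$$\mathrm{CE}(q)=E\,\big|P(y\le q(x)\mid x)-\tau\big|,$$

where $(x,y)$ is a new observation. We identify a vector $\beta$ with the predictor $x^T\beta$. For an interval formed from two fitted quantiles, the mean absolute error of its conditional coverage is at most the sum of their coverage errors.

### 2.2 Selection among candidates

Let $\psi(t)=\tau-I(t\le0)$ and

$$Z(q,q')=E\big[\psi(y-q(x))\operatorname{sgn}(q'(x)-q(x))\big].$$

Write $\widehat Z$ for the corresponding sample average. For a set $\mathcal L$ of candidates, define

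$$\mathrm{Select}(\mathcal L)\in\arg\min_{\beta\in\mathcal L}\ \max_{\beta'\in\mathcal L}\widehat Z(\beta,\beta'). \tag{2}$$

Taking $\mathcal L=\Omega$ gives a minimax estimator, but no efficient way to compute it. Our algorithms construct a list of polynomial size that contains a good candidate.

### 2.3 A restarted first-order method

We use a set $\Omega_1\supseteq\Omega$, a map $\Pi$ into $\Omega_1$, a convex set $\mathcal C$ and a matrix norm $\|\cdot\|_\diamond$.

*Case $s\le\sqrt d$.* Let $\Omega_1$ be the vectors with at most $D+1$ nonzero entries, and let $\Pi$ keep the $D+1$ entries of largest magnitude. Put

$$\mathcal C=\{v:\|v\|\le1,\ \|v\|_1\le2\sqrt D\},\qquad \|W\|_\diamond=D\max_{i,j}|W_{ij}|.$$

*Case $s>\sqrt d$.* Let $\Omega_1$ be $\Omega$ without the sparsity constraint. Let $\Pi$ apply the rank-$r$ truncated HOSVD to the tensor part, and put $\|W\|_\diamond=\|W\|_{op}$. Set $d_1=d^{\lfloor K/2\rfloor}$ and $d_0=p/d_1^2\in\{1,d\}$. By grouping modes, view a tensor as a $d_0\times d_1^2$ matrix $V$. For a $d_1^2\times d_1^2$ matrix $W$, define $W^\sharp_{(i,i'),(j,j')}=W_{(i,j),(i',j')}$. Let $\mathcal C'$ consist of those $V$ for which some $W_0,W_1$ satisfy

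$$\begin{pmatrix}W_0&V\\V^T&W_1\end{pmatrix}\succeq0,\qquad \operatorname{tr}W_0\le1,\quad \operatorname{tr}W_1\le1,\quad \|W_1^\sharp\|_*\le1. \tag{3}$$

Put $\mathcal C=[-1,1]\times(2r)^{K/2}\mathcal C'$.

In both cases, maximizing a linear function over $\mathcal C$ is a semidefinite program.

Split the sample into $\lceil C_1L^2\rceil$ batches of a common size $T$, and set

$$\delta=C_2\sqrt{DL/T},\quad N=\lceil16L\rceil,\quad R_j=2^{-j}n^{C_0},\quad J=\lceil(2C_0+1)\log_2n\rceil .$$

Here $C_0$ comes from the conditions of Section 3, and $C_1,C_2$ are large constants. Thus $\delta\asymp L^{3/2}\sqrt{D/n}$. For $h\ge0$, define the modified score

$$\psi_h(t)=3\psi(t)-\operatorname{sgn}(t)I(|t|\le h),$$

which satisfies $|\psi_h|\le3$. The following routine uses one new batch.

**Pass$(\beta_0,R,h)$.** Set $S_0=0$. For $t=1,\dots,T$:

1. Draw $T$ independent copies of $g$. For each, maximize $v^T(S_{t-1}+6C_0\sqrt{T-t}\,g)$ over $v\in\mathcal C$. Let $v_t$ be the average of the maximizers.
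2. Set $\beta_t=\beta_0+Rv_t$ and $S_t=S_{t-1}+\psi_h(y_t-x_t^T\beta_t)x_t$.

We call $\beta_1,\dots,\beta_T$ the iterates of the pass.

**Algorithm 1.** Set $\beta^{(0)}=0$. For $j=0,\dots,J-1$:

1. Run Pass$(\beta^{(j)},R_j,0)$ $N$ times, and average the iterates of each run.
2. Among the balls centred at one of these averages that contain more than half of them, take a smallest. Apply $\Pi$ to its centre to obtain $\beta^{(j+1)}$.

Let $\mathcal L$ contain all iterates and $\beta^{(J)}$. Return $\widehat\beta_1=\mathrm{Select}(\mathcal L)$, computed on a new batch.

### 2.4 Using the observations with small residuals

Algorithm 1 may stop making progress when the miscovered observations lie in a thin slab orthogonal to $\beta^*-\beta$. The second algorithm finds this slab from the covariates of the observations with small residuals. Fix $\eta\in(0,1]$ and put

$$\Lambda=n^{\eta/10},\qquad \alpha=\Lambda^9\big(\sqrt{D/n}+D^2/n\big),\qquad k_0=\lceil40/\eta\rceil+1 .$$

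**Refine$(\beta_0,R)$.** Set $h=4R\delta/\alpha$ and run Pass$(\beta_0,R,h)$ $N$ times. Take one further batch. For each iterate $\beta$:

1. Let $\widehat\Sigma$ be the average of $x_ix_i^T$ over the observations in this batch with $|y_i-x_i^T\beta|\le h$.
2. Find $\widetilde\Sigma\succeq0$ with $\|\widetilde\Sigma-\widehat\Sigma\|_\diamond\le\Lambda^{-4}$ whose $k_0$ smallest eigenvalues sum to at least $k_0/\Lambda$. This is a semidefinite program. Skip $\beta$ if either step is impossible.
3. Let $\mathcal V$ be the span of the corresponding $k_0$ eigenvectors. Output $\Pi(\beta+v)$ for all $v$ of norm at most $R\Lambda$ in a cubic grid of mesh $R\Lambda^{-2}$ in $\mathcal V$.

If $p<k_0$, omit the first two steps and take $\mathcal V=\mathbb R^{p+1}$.

**Algorithm 2.** Set $\beta^{(0)}=0$. For $j=0,\dots,J-1$:

1. Grow a tree of depth $\lceil20/\eta\rceil$ with root $\beta^{(j)}$. The children of a node $\beta$ at depth $i$ are the outputs of Refine$(\beta,R_j\Lambda^{-i})$. Nodes of the same depth share their batches. Call the nodes at the final depth leaves.
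2. Take a new batch. For each ordered pair of leaves with $\|\beta-\beta'\|>R_j/n$, form the midpoint $\bar\beta$, and discard $\beta'$ if $\widehat Z(\bar\beta,\beta)>0$.
3. Let $\beta^{(j+1)}$ be any remaining leaf, or $\beta^{(j)}$ if there is none.

Let $\mathcal L$ contain all iterates, all midpoints and $\beta^{(J)}$. Return $\widehat\beta_2=\mathrm{Select}(\mathcal L)$, computed on a new batch.

Each call of Refine has $n^{O(1)}$ outputs, with an exponent that does not depend on $\eta$. Under condition C4 below, Algorithm 2 therefore runs in time $n^{O(1/\eta)}$.

## 3. Theoretical properties

We use the following conditions, with constants $C_0\ge1$ and $c_0>0$.

**C1.** If $\zeta$ is an independent random sign, then $E\Phi(\zeta x)\le E\Phi(C_0g)$ for every convex $\Phi$. For every $t>0$, unit vector $v$ and orthogonal projection $W$ of rank $k$,
$$P(|x^Tv|\le t)\le C_0t,\qquad P(\|Wx\|\le t)\le(C_0t)^{k-1}.$$

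**C2.** The error has a conditional density $f_{\varepsilon|x}\le\kappa$, where $\kappa\ge1$.

**C3.** $f_{\varepsilon|x}(t)\ge c_0$ for $|t|\le1$.

**C4.** $D\le n$, and $d$, $\kappa$ and $\|\beta^*\|$ are at most $n^{C_0}$.

Condition C1 holds when $\operatorname{vec}\mathcal X$ is centred Gaussian with an unknown covariance whose eigenvalues are bounded away from zero and infinity. Its first part then follows from Jensen's inequality. For its second part, note that a normal variable with second moment of order one lies in $[-t,t]$ with probability $O(t)$, and that the range of $W$ contains a $(k-1)$-dimensional subspace orthogonal to the intercept coordinate. Condition C3 fixes the scale of the response, so $\kappa$ measures heteroscedasticity. The algorithms do not use $\kappa$.

Let $f_0$ be the normal density with variance one and $\tau$th quantile zero. In the lower bounds, $C_0$ is large enough to admit standard normal covariates, and $c_0\le\frac12\min_{|t|\le4}f_0(t)$. Let $\mathcal P_\kappa$ be the class of laws satisfying (1) and C1–C4. Constants $c,C$ depend only on $K,r,\tau,c_0,C_0$ and, where it appears, $\eta$. All statements are for sufficiently large $n$.

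We begin with the statistical benchmark.

**Theorem 1** *Under (1) alone, the estimator $\widehat\beta=\mathrm{Select}(\Omega)$, computed on the full sample, satisfies*
$$E\,\mathrm{CE}(\widehat\beta)\le C\sqrt{s\log(2d/s)/n}.$$
*If $s\log(2d/s)\le n$, then every fitted predictor $\widehat q$ satisfies $\sup_{\mathcal P_\kappa}E\,\mathrm{CE}(\widehat q)\ge c\sqrt{s\log(2d/s)/n}$.*

The next two theorems give the polynomial-time rates.

**Theorem 2** *Suppose C1, C2 and C4 hold. With probability at least $1-1/n$, Algorithm 1 satisfies*
$$\mathrm{CE}(\widehat\beta_1)\le CL^{3/2}(D/n)^{1/4}.$$
*If C3 also holds, then on the same event*
$$\mathrm{CE}(\widehat\beta_1)\le CL^{3/2}\kappa^{1/3}\sqrt{D/n},$$
*and $\|\beta^{(J)}-\beta^*\|\le CL^{3/2}\sqrt{D/n}$ provided that $n\ge CDL^3$.*

Since $D\le s^K$, the last bound achieves in polynomial time, up to logarithms, the rate that Lu et al. (2020) stated for a global minimizer.

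**Theorem 3** *Suppose C1, C2 and C4 hold. With probability at least $1-1/n$, Algorithm 2 satisfies*
$$\mathrm{CE}(\widehat\beta_2)\le n^\eta\big(\sqrt{D/n}+D^2/n\big).$$

Pooling the two lists before selection gives coverage error $O(n^\eta\Psi_n)$ on $\mathcal P_\kappa$, where

$$\Psi_n=\max\Big\{\sqrt{D/n},\ \min\big\{\kappa^{1/3}\sqrt{D/n},\ (D/n)^{1/4},\ D^2/n\big\}\Big\}. \tag{4}$$

For the converse, let $\mathcal H_\ell$ be the linear span of the statistics that depend on at most $\ell$ observations and are square integrable under the null law (Brennan et al., 2021). It contains all polynomials of degree $\ell$ in the data, and all such polynomials in arbitrary bounded transformations of single observations.

**Theorem 4** *Let $n\to\infty$ with $D\le n\le D^{O(1)}$ and $d,\kappa\le n^{C_0}$. Let $1\le\ell=n^{o(1)}$, and put $\omega=\ell^{-2K}/L$. There are a prior on laws $P_{\mathcal A}\in\mathcal P_\kappa$ and a law $Q$ with the following properties. All of them have independent standard normal covariates. Each $P_{\mathcal A}$ has a rank-one coefficient, and under $Q$ the response is independent of the covariates. Write $\mathbb P=E_{\mathcal A}P_{\mathcal A}^{\otimes2n}$ and $\mathbb Q=Q^{\otimes2n}$.*

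*(i) No statistic in $\mathcal H_\ell$ separates $\mathbb P$ from $\mathbb Q$:*
$$\sup_{F\in\mathcal H_\ell}\frac{(E_{\mathbb P}F-E_{\mathbb Q}F)^2}{\operatorname{Var}_{\mathbb Q}F}\to0 .$$

*(ii) Suppose a method, given $n$ observations, returns a predictor with $\mathrm{CE}(\widehat q)\le c\,\omega\Psi_n$ with probability tending to one uniformly over the $P_{\mathcal A}$. Then one run of it and $n$ evaluations of $\widehat q$ give a test of $\mathbb Q$ against $\mathbb P$ whose two error probabilities tend to zero.*

Theorem 4 is unconditional. To pass to all efficient algorithms, we use the low-degree hypothesis (Hopkins, 2018; Kunisky et al., 2019) for this particular testing problem: property (i) with $\ell=\lceil L^2\rceil$ excludes polynomial-time tests with vanishing errors. This hypothesis is unproved, and some general versions of it are false (Buhai et al., 2025).

**Corollary 1** *Let $D\le n\le D^{O(1)}$. For every $\eta>0$, coverage error $n^\eta\Psi_n$ is attainable on $\mathcal P_\kappa$ in polynomial time, with probability tending to one. Under the low-degree hypothesis, $c\Psi_n/L^{4K+1}$ is not.*

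The predictor in the lower bound need not be linear. The bound therefore also covers efficient recalibration methods, such as that of Romano et al. (2019).

For $\kappa\ge n^{3/4}$, the rate has three regimes.

| Sample size | $\Psi_n$ |
|---|---|
| $D\le n\le D^{7/3}$ | $(D/n)^{1/4}$ |
| $D^{7/3}\le n\le D^3$ | $D^2/n$ |
| $n\ge D^3$ | $(D/n)^{1/2}$ |

For sparse vectors $D=s$, and for low-rank matrices $D=d$. In both cases the minimax rate is $\sqrt{D/n}$ up to a logarithm. In the first regime, the best efficient error is therefore the square root of the minimax error, and the two rates meet only at $n\approx D^3$.

## 4. Conclusion

Heteroscedasticity does not affect the minimax coverage error of quantile tensor regression. Under the low-degree hypothesis, it changes the exponent of the best polynomial-time error, which is given by (4).

The algorithms were designed to establish this rate, and we make no claim about their practical speed. Three questions remain open: replacing $n^\eta$ in Theorem 3 by a power of $\log n$, finding the sharp dependence on growing ranks, and deriving the lower bound by reduction from a standard average-case problem.

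## Appendix A.

For a fixed $\beta$, write $\Delta=\beta^*-\beta$ and $e=y-x^T\beta=\varepsilon+x^T\Delta$. Let $M$ be the event that $I(e\le0)\ne I(\varepsilon\le0)$. On $M$ we have $|e|\le|x^T\Delta|$. Moreover, $\psi(e)-\psi(\varepsilon)=\operatorname{sgn}(x^T\Delta)I_M$ and $E[\psi(\varepsilon)\mid x]=0$. Hence

$$\mathrm{CE}(\beta)=P(M)=Z(\beta,\beta^*),\qquad \Gamma(\beta):=E[\psi(e)x^T\Delta]=E\big[|x^T\Delta|I_M\big]. \tag{5}$$

Put $\Gamma_h(\beta)=E[\psi_h(e)x^T\Delta]$. Under C2, $\Gamma_0=3\Gamma$. Applying C1 to exponential functions gives, for unit vectors $v$,

$$P(|x^Tv|>t)\le2\exp\{-t^2/(2C_0^2)\}. \tag{6}$$

By C2 and (6), $\mathrm{CE}(\beta)\le C\kappa\|\Delta\|$. Thus C4 gives

$$\|\Delta\|\le R_J\ \Longrightarrow\ \mathrm{CE}(\beta)\le C/n. \tag{7}$$

### A.1 Proof of Theorem 1

Fix the row supports of the factors of $\beta,\beta'\in\Omega$. There are at most $\binom ds^{2K}$ choices. The numbers $y_i-x_i^T\beta$ and $x_i^T(\beta'-\beta)$ are then polynomials of degree at most $K+1$ in at most $Cs$ parameters. By Warren (1968), they have at most $(Cm/s)^{Cs}$ sign patterns on $m\ge Cs$ observations.

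The summand of $\widehat Z$ is therefore a fixed linear combination of indicators from classes of VC dimension at most $Cs\log(2d/s)$. The VC inequality (Vershynin, 2018, Theorem 8.3.23) gives

$$E\sup_{\beta,\beta'\in\Omega}|\widehat Z-Z|\le C\sqrt{s\log(2d/s)/n}.$$

Since $\mathrm{CE}(\beta^*)=0$, Lemma 1 below proves the upper bound.

For the lower bound, take standard normal covariates, independent errors with density $f_0$, and $\mu=0$. Let the coefficient tensor vanish outside one fixed mode-1 fiber, and let that fiber be $au$ with $0<a\le1$. By the sparse Varshamov–Gilbert bound, $u$ can range over a $c$-separated set of $s$-sparse vectors in the unit ball, with log cardinality at least $cs\log(2d/s)$. The Kullback–Leibler divergences between the resulting samples are at most $2na^2$.

In this submodel, $\mathrm{CE}(q)\ge cE\min(|q(x)-x^T\beta^*|,1)$. The right side is a metric, in which the hypotheses are $ca$-separated. Fano's inequality (Tsybakov, 2009, Theorem 2.5) with $a=c\sqrt{s\log(2d/s)/n}$ completes the proof. ∎

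**Lemma 1** *For any predictors $q,q'$,*
$$\mathrm{CE}(q)-2\,\mathrm{CE}(q')\le Z(q,q')\le\mathrm{CE}(q).$$
*Consequently, $\mathrm{CE}(\mathrm{Select}(\mathcal L))\le3\inf_{\mathcal L}\mathrm{CE}+2\sup_{\mathcal L\times\mathcal L}|\widehat Z-Z|$.*

**Proof.** Let $F_q=P(y\le q(x)\mid x)$. Then $Z(q,q')=E[(\tau-F_q)\operatorname{sgn}(q'-q)]\le\mathrm{CE}(q)$. By monotonicity of the conditional distribution function,
$$Z(q,q')=E|F_{q'}-F_q|+E[(\tau-F_{q'})\operatorname{sgn}(q'-q)]\ge\mathrm{CE}(q)-2\,\mathrm{CE}(q').$$
For the last claim, fix any $\beta\in\mathcal L$. Apply the lower bound to the pair $(\mathrm{Select}(\mathcal L),\beta)$ and the upper bound to all pairs $(\beta,\beta')$, and use (2). ∎

For a list of polynomial size and a new batch, Hoeffding's inequality shows that, with probability at least $1-n^{-2}$,

$$\sup_{\mathcal L\times\mathcal L}|\widehat Z-Z|\le C\sqrt{L/T}. \tag{8}$$

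### A.2 Proof of Theorem 2

We use Lemmas 2–4 below. We may assume that $\delta$ is smaller than a suitable constant. Otherwise the coverage bounds are trivial, and the last assertion excludes this case. Put $C_\Pi=1+\sqrt K$ and $\gamma=12C_\Pi\delta$. Call $\beta$ *flat* if $\Gamma(\beta)\le\gamma\|\Delta\|$.

Suppose that $\|\beta^{(j)}-\beta^*\|\le R_j$. By Lemma 2(a), $\beta^*-\beta^{(j)}\in R_j\mathcal C$. By Lemma 3 and Hoeffding's inequality, more than half of the passes in stage $j$ satisfy $T^{-1}\sum_t\Gamma(\beta_t)\le R_j\delta$, except with conditional probability $\exp(-N/8)\le n^{-2}$. We work on the event that this implication holds for every $j$ and that (8) holds.

If such a stage has no flat iterate, the average of each successful pass is within $R_j\delta/\gamma$ of $\beta^*$. The ball chosen in step 2 then has radius at most $2R_j\delta/\gamma$, and it contains a successful average. Its centre is thus within $3R_j\delta/\gamma$ of $\beta^*$. Lemma 2(b) gives $\|\beta^{(j+1)}-\beta^*\|\le R_j/4$.

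By induction, either $\mathcal L$ contains a flat point or $\|\beta^{(J)}-\beta^*\|\le R_J$. Both coverage bounds follow from Lemma 4, (7), Lemma 1 and (8).

Under C3, Lemma 4 shows that every $\beta$ satisfies $\|\Delta\|\le\Gamma(\beta)/\gamma+C\delta$. The same argument then gives, for a constant $C_3$,
$$\|\beta^{(j)}-\beta^*\|\le R_j\ \Longrightarrow\ \|\beta^{(j+1)}-\beta^*\|\le R_j/4+C_3\delta .$$
Hence $\|\beta^{(j)}-\beta^*\|\le R_j$ holds up to and including the first $j$ with $R_j<4C_3\delta$. At every stage, Lemma 2 gives $\|\beta^{(i+1)}-\beta^{(i)}\|\le CR_i$. Summing over $i\ge j$ shows that $\|\beta^{(J)}-\beta^*\|\le C\delta$. ∎

**Lemma 2**

*(a) The set $\mathcal C$ is symmetric, convex and compact. Each $v\in\mathcal C$ satisfies $\|v\|\le C$ and $|v^TWv|\le C\|W\|_\diamond$ for all $W$. For $\beta,\beta'\in\Omega_1$, we have $\beta-\beta'\in\|\beta-\beta'\|\,\mathcal C$.*

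*(b) For all $\beta$ and all $\beta'\in\Omega_1$, $\|\Pi\beta-\beta'\|\le(1+\sqrt K)\|\beta-\beta'\|$.*

*(c) $E\max_{v\in\mathcal C}v^Tg\le C\sqrt{DL}$.*

**Proof.** For $s\le\sqrt d$, the claims follow from the Cauchy–Schwarz inequality, the fact that $\Pi$ is a nearest-point map, and $E\|g\|_\infty\le C\sqrt L$. Now let $s>\sqrt d$.

(a) A unit rank-one tensor has the form $V=u(v\otimes w)^T$ with unit vectors $u,v,w$. It satisfies (3) with $W_0=uu^T$ and $W_1=(v\otimes w)(v\otimes w)^T$, because $W_1^\sharp=(v\otimes v)(w\otimes w)^T$. A difference of two tensors of multilinear rank at most $r$ is a combination of at most $(2r)^K$ orthonormal rank-one tensors. This gives the inclusion. Next, (3) implies that $V=W_0^{1/2}OW_1^{1/2}$ with $\|O\|_{op}\le1$. Thus $\|V\|_F\le1$, and the other claims follow.

(b) The squared error of the truncated HOSVD is at most the sum, over the $K$ matricizations, of the discarded squared singular values (De Lathauwer et al., 2000). Hence $\|\Pi\beta-\beta\|\le\sqrt K\|\beta-\beta'\|$.

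(c) Let $G$ be a $d_0\times d_1^2$ standard normal matrix, and let $G_i$ be its $i$th row reshaped to a $d_1\times d_1$ matrix. For $V\in\mathcal C'$, the factorization in (a) gives
$$\langle G,V\rangle^2\le\langle G^TG,W_1\rangle\le d_0+\|(G^TG-d_0I)^\sharp\|_{op}=d_0+\Big\|\sum_i\big(G_i\otimes G_i-E[G_i\otimes G_i]\big)\Big\|_{op}.$$
Let $G'$ be an independent copy of $G$, and put $H=(G+G')/\sqrt2$ and $H'=(G-G')/\sqrt2$. Then
$$G_i\otimes G_i-G_i'\otimes G_i'=H_i\otimes H_i'+H_i'\otimes H_i.$$
By Jensen's inequality, the expectation of the last norm is at most $2E\|Y\|_{op}$, where $Y=\sum_iH_i\otimes H_i'$.

Given $H'$, the matrix $Y$ is a Gaussian series with
$$E[YY^T\mid H']=d_1I\otimes\sum_iH_i'H_i'^T,\qquad E[Y^TY\mid H']=d_1I\otimes\sum_iH_i'^TH_i'.$$
The larger of their spectral norms, say $\sigma^2$, has expectation at most $Cd_0d_1^2=CD^2$. Theorem 4.1.1 of Tropp (2015) gives $E[\|Y\|_{op}\mid H']\le\{2\sigma^2\log(2d_1^2)\}^{1/2}$. Therefore $E\max_{V\in\mathcal C'}\langle G,V\rangle^2\le d_0+CD\sqrt L\le CDL$. ∎

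**Lemma 3** *Suppose that $\beta^*-\beta_0\in R\,\mathcal C$, and run Pass$(\beta_0,R,h)$. With probability at least $3/4$, $\min_t\Gamma_h(\beta_t)\le R\delta$. If $h=0$, then with probability at least $3/4$, $T^{-1}\sum_t\Gamma(\beta_t)\le R\delta$.*

**Proof.** Define the convex functions
$$\Phi_t(S)=E\max_{v\in\mathcal C}v^T(S+6C_0\sqrt{T-t}\,g).$$
They satisfy $E\Phi_t(S+6C_0g)=\Phi_{t-1}(S)$. Let $\bar v_t$ be the mean of $v_t$ given $S_{t-1}$. It is a subgradient of $\Phi_t$ at $S_{t-1}$, and $E\|v_t-\bar v_t\|\le C/\sqrt T$.

Let $\mathcal F_t$ record everything generated before observation $t$, including $v_t$. The function
$$B(u)=\Phi_t(S_{t-1}+u)-\Phi_t(S_{t-1})-\bar v_t^Tu$$
is convex, nonnegative and zero at the origin. The increment $\xi_t=S_t-S_{t-1}$ lies on the segment from $-3x_t$ to $3x_t$. By C1, conditionally on $\mathcal F_t$,
$$EB(\xi_t)\le E\{B(3x_t)+B(-3x_t)\}\le2EB(3C_0g)\le EB(6C_0g)=\Phi_{t-1}(S_{t-1})-\Phi_t(S_{t-1}).$$

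Put $v^*=(\beta^*-\beta_0)/R$ and $Y_t=\Phi_t(S_t)-v^{*T}S_t$. Since $v^*\in\mathcal C$, we have $Y_t\ge0$. The last display gives
$$E[Y_t-Y_{t-1}\mid\mathcal F_t]\le(\bar v_t-v^*)^TE[\xi_t\mid\mathcal F_t]\le-\Gamma_h(\beta_t)/R+C\|v_t-\bar v_t\|.$$
Let $\nu\le T$ be any random index with $\{t\le\nu\}\in\mathcal F_t$ for all $t$. Summing over $t\le\nu$, and bounding $Y_0$ by Lemma 2(c), we obtain
$$E\sum_{t\le\nu}\Gamma_h(\beta_t)\le R(Y_0+C\sqrt T)\le CR\sqrt{TDL}\le TR\delta/4 .$$

For the first claim, let $\nu$ be the number of iterates preceding the first one with $\Gamma_h(\beta_t)\le R\delta$, and let $\nu=T$ if there is none. The left side is then at least $TR\delta\,P(\nu=T)$. For the second claim, take $\nu=T$, use $\Gamma_0=3\Gamma\ge0$, and apply Markov's inequality. ∎

**Lemma 4** *If $\Gamma(\beta)\le\gamma\|\Delta\|$, then $\mathrm{CE}(\beta)\le C\sqrt\gamma$. If C3 also holds and $\gamma\le c$, then $\|\Delta\|\le C\gamma$ and $\mathrm{CE}(\beta)\le C\kappa^{1/3}\gamma$.*

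**Proof.** Assume $\Delta\ne0$. Split $M$ according to whether $|x^T\Delta|\le w\|\Delta\|$. By C1, C2 and (5),
$$\mathrm{CE}(\beta)\le C_0w\min(1,\kappa w\|\Delta\|)+\gamma/w. \tag{9}$$
Taking $w=\sqrt\gamma$ gives the first claim.

Under C3, $P(M\mid x)\ge c_0\min(|x^T\Delta|,1)$. By C1, $|x^T\Delta|\ge\|\Delta\|/(2C_0)$ with probability at least $1/2$. Thus $\Gamma(\beta)\ge c\|\Delta\|\min(\|\Delta\|,1)$, which forces $\|\Delta\|\le C\gamma$. Now take $w=\kappa^{-1/3}$ in (9). ∎

### A.3 Proof of Theorem 3

We may assume that $\alpha<1$. Call $\beta$ *good* if $\mathrm{CE}(\beta)\le\alpha$. Suppose that $\|\beta^{(j)}-\beta^*\|\le R_j$. We show that, except with probability $Cn^{-2}$, stage $j$ either adds a good point to $\mathcal L$ or ends with $\|\beta^{(j+1)}-\beta^*\|\le R_{j+1}$.

At each depth, apply Lemma 6 below to the node closest to $\beta^*$. That node is independent of the batches used to produce its children. Unless a good iterate appears, some leaf $\beta$ satisfies
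$$\|\beta-\beta^*\|\le R_j\Lambda^{-\lceil20/\eta\rceil}\le R_j/n^2 .$$

Let $\beta'$ be a leaf with $\|\beta-\beta'\|>R_j/n$, and let $\bar\beta$ be the midpoint. The signs of $x^T(\beta-\bar\beta)$ and $x^T(\beta^*-\bar\beta)$ can differ only if
$$|x^T(\beta-\bar\beta)|\le R_jn^{-3/2}\quad\text{or}\quad|x^T(\beta^*-\beta)|>R_jn^{-3/2}.$$
By C1 and (6), this has probability at most $Cn^{-1/2}$. So (5) gives $Z(\bar\beta,\beta)\ge\mathrm{CE}(\bar\beta)-Cn^{-1/2}$.

Apply (8) to the leaves and midpoints, and recall that $\alpha\ge\Lambda^9n^{-1/2}$. Unless $\bar\beta$ is good, we obtain $\widehat Z(\bar\beta,\beta)>0$. Also, $\widehat Z(\bar\beta,\beta')=-\widehat Z(\bar\beta,\beta)$ almost surely. Hence, unless some midpoint is good, $\beta$ survives and every leaf farther than $R_j/n$ from it is discarded. Every survivor is then within $2R_j/n\le R_{j+1}$ of $\beta^*$.

By induction and (7), $\mathcal L$ contains a good point, except with probability $CJn^{-2}$. Lemma 1 and (8) give
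$$\mathrm{CE}(\widehat\beta_2)\le3\alpha+C\sqrt{L/T}\le\Lambda\alpha,$$
which is the asserted bound. ∎

Lemma 5 links coverage error to a direction of small variance. Lemma 6 uses it to locate that direction.

**Lemma 5** *Let $h>0$, and let $B$ be the event $\{|e|\le h\}$. If $\Gamma_h(\beta)\le h\alpha/4$ and $\mathrm{CE}(\beta)>\alpha$, then*
$$P(B)\ge\alpha/4,\qquad E\big[|x^T\Delta|\ \big|\ B\big]\le3h .$$

**Proof.** Put $V=\operatorname{sgn}(e)\,x^T\Delta$. If $V>|e|$, then $\varepsilon=e-x^T\Delta$ has the opposite sign to $e$, so $M$ occurs. Therefore $V_+I_B\le|x^T\Delta|I_M+hI_B$. Using $-V=|V|-2V_+$, we get
$$\Gamma_h(\beta)=3\Gamma(\beta)-E[VI_B]\ge\Gamma(\beta)+E\big[|x^T\Delta|I_B\big]-2hP(B).$$
On $M\setminus B$ we have $|x^T\Delta|\ge|e|>h$. Thus $\Gamma(\beta)\ge h\{\alpha-P(B)\}$. Combining these bounds with $\Gamma_h(\beta)\le h\alpha/4$ yields
$$0\le E\big[|x^T\Delta|I_B\big]\le3h\{P(B)-\alpha/4\},$$
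which gives both claims. ∎

**Lemma 6** *Let $\beta_0\in\Omega_1$ and $\|\beta_0-\beta^*\|\le R$. Except with probability $Cn^{-2}$, either Refine$(\beta_0,R)$ generates a good iterate, or one of its outputs is within $R/\Lambda$ of $\beta^*$.*

**Proof.** By Lemma 3, except with probability $4^{-N}$, some iterate $\beta$ has $\Gamma_h(\beta)\le R\delta=h\alpha/4$. Condition on the passes, fix such an iterate, and suppose it is not good. Then $\Delta\in2R\,\mathcal C$, and Lemma 5 applies. In particular, $P(B)\ge1/n$. Put $\Sigma=E[xx^T\mid B]$. We may assume that $p\ge k_0$, since otherwise $\Delta\in\mathcal V$.

*The direction $\Delta$ has small variance.* Truncate $|x^T\Delta|$ at $CR\sqrt L$. By Lemma 5 and (6),
$$\Delta^T\Sigma\Delta\le ChR\sqrt L+R^2/n\le R^2\Lambda^{-4}, \tag{10}$$
because $h/R\le CL^{3/2}\Lambda^{-9}$.

*Few directions have small variance.* For an orthogonal projection $W$ of rank $k_0$, condition C1 and the choice of $k_0$ give
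$$P(\|Wx\|^2\le2k_0/\Lambda\mid B)\le n\big(C_0\sqrt{2k_0/\Lambda}\big)^{k_0-1}\le1/2 .$$
Hence $\operatorname{tr}(W\Sigma)\ge k_0/\Lambda$. So the $k_0$ smallest eigenvalues of $\Sigma$ sum to at least $k_0/\Lambda$.

*The matrix $\Sigma$ is estimated accurately.* By Chernoff's bound, except with probability $n^{-2}$, the number $m$ of observations used in $\widehat\Sigma$ satisfies
$$m\ge T\alpha/8\ge c\Lambda^9D^2/L^2 .$$
Given $m$, these observations are independent draws from the conditional law given $B$. By (6) and $P(B)\ge1/n$, their one-dimensional marginals have sub-Gaussian norm at most $C\sqrt L$.

When $s\le\sqrt d$, apply Bernstein's inequality to each entry. When $s>\sqrt d$, we have $p=D^2$, and we apply it to the quadratic forms on a $1/4$-net of the sphere, which has at most $9^{p+1}$ points. In both cases, except with probability $n^{-2}$,
$$\|\widehat\Sigma-\Sigma\|_\diamond\le CL^2D/\sqrt m\le\Lambda^{-4}.$$

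It follows that $\Sigma$ is feasible in step 2. Any feasible $\widetilde\Sigma$ is within $2\Lambda^{-4}$ of $\Sigma$ in $\|\cdot\|_\diamond$, and its eigenvalues on $\mathcal V^\perp$ are at least $1/\Lambda$. By (10) and Lemma 2(a),
$$\operatorname{dist}(\Delta,\mathcal V)^2\le\Lambda\,\Delta^T\widetilde\Sigma\Delta\le CR^2\Lambda^{-3}.$$
Some grid point $v$ therefore has $\|\beta+v-\beta^*\|\le CR\Lambda^{-3/2}$. Lemma 2(b) gives $\|\Pi(\beta+v)-\beta^*\|\le R/\Lambda$. ∎

### A.4 Proof of Theorem 4

**The prior.** Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Form a unit vector by choosing one coordinate uniformly in each block and giving it the value $\pm s^{-1/2}$ with a random sign. Let $\mathcal A$ be the outer product of $K$ independent vectors of this kind. Put $z=\langle\mathcal A,\mathcal X\rangle$, which is standard normal.

For two independent such vectors $u,u'$, the quantity $s\,u^Tu'$ is a sum of $s$ independent symmetric variables in $\{0,\pm1\}$. Each is nonzero with probability at most $2s/d$. With $\lambda=\min(s,\sqrt d)/s\le1$, we get
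$$E\exp(\pm\lambda s\,u^Tu')\le\exp(2s^2\lambda^2/d)\le\exp(2).$$
So the overlap $\theta=\langle\mathcal A,\mathcal A'\rangle$ of two independent draws satisfies
$$\|\theta\|_{L^j}\le(Cj)^K/D\qquad(j\ge1). \tag{11}$$

**The response.** Put
$$a=\omega\sqrt{D/n},\qquad w=\frac{\sqrt{D/n}}{\Psi_n},\qquad b=\frac a{w^2}\,I(w<1).$$
By (4), $\max\{\kappa^{-1/3},(D/n)^{1/4}\}\le w\le1$. If $w<1$, then also $\Psi_n\le D^2/n$. Consequently,
$$b\le\omega,\qquad bw^2\le a,\qquad bw\le\omega D^2/n,\qquad \frac b{aw}\le\kappa,\qquad a+bw\ge\omega\Psi_n. \tag{12}$$

Let $\phi_0,\phi_-,\phi_+$ be the uniform densities on $[-aw,aw]$, $[-3,-2]$ and $[2,3]$. Put $\iota(z)=I(|z|\le w)$ and $\pi(z)=(1+z/w)/2$. Under $P_{\mathcal A}$, let $y$ have conditional density
$$f(y\mid z)=f_0(y-az)+b\,\iota(z)\big\{\phi_0(y)-\pi(z)\phi_-(y)-(1-\pi(z))\phi_+(y)\big\}. \tag{13}$$
Since $b\to0$, for large $n$ we have
$$f(y\mid z)\ge\tfrac12f_0(y-az)+b\,\iota(z)\phi_0(y). \tag{14}$$

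Thus (13) is a density, and by (12) it is at most $\kappa$. For $|z|\le w$, the density $\phi_0$ puts mass exactly $\pi(z)$ below $az$. Hence $P(y\le az\mid z)=\tau$ for every $z$. The model (1) holds with coefficient $a\mathcal A$, and C3 follows from (14). So $P_{\mathcal A}\in\mathcal P_\kappa$. Under $Q$, let $y$ be independent of $\mathcal X$, with density $\bar f(y)=Ef(y\mid z)$.

**Proof of (i).** Let $G_{\mathcal A}=dP_{\mathcal A}/dQ-1$, and write $\chi(\theta)=E_Q[G_{\mathcal A}G_{\mathcal A'}]$. Expand
$$\frac{d\mathbb P}{d\mathbb Q}=E_{\mathcal A}\prod_{i=1}^{2n}\{1+G_{\mathcal A}(x_i,y_i)\}$$
over subsets of the observations. The terms are orthogonal under $\mathbb Q$, and those involving more than $\ell$ observations are orthogonal to $\mathcal H_\ell$. The supremum in (i) therefore equals
$$\sum_{j=1}^\ell\binom{2n}jE\chi(\theta)^j\le\sum_{j=1}^\ell\big(2n\|\chi(\theta)\|_{L^\ell}\big)^j .$$

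Fix an integer $m$ with $n\le D^{m-1}$, and note that $I(|\theta|>1/2)\le(2|\theta|)^m$. By Lemma 7 below, (11) and (12),
$$n\|\chi(\theta)\|_{L^\ell}\le C\omega^2\ell^K+C\omega\ell^{2K}+Cn\big\{C(m\ell)^K/D\big\}^m\to0 .$$
This proves (i).

**Proof of (ii).** Let $F_0$ be the distribution function of $f_0$. By (13),
$$P(y\le0\mid z)-\tau=\{F_0(-az)-F_0(0)\}-b\,\iota(z)\frac z{2w}. \tag{15}$$
Both terms have the sign of $-z$. The zero predictor therefore has the same coverage error $\alpha_0$ under every $P_{\mathcal A}$, and
$$\alpha_0\ge c(a+bw)\ge c\,\omega\Psi_n .$$

Fit $\widehat q$ on the first $n$ observations. Compute $\widehat Z(0,\widehat q)$ on the other $n$, and reject $\mathbb Q$ if it exceeds $\alpha_0/4$.

Under $P_{\mathcal A}$, if $\mathrm{CE}(\widehat q)\le\alpha_0/4$, then Lemma 1 gives $Z(0,\widehat q)\ge\alpha_0/2$. Under $Q$, independence gives $|Z(0,\widehat q)|\le|\tau-P(y\le0)|$. By (15), Taylor's theorem and the symmetry of $z$, this is at most $Ca^2=o(\alpha_0)$.

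Finally, $\widehat Z-Z=O_p(n^{-1/2})$, while $\sqrt n\,\alpha_0\ge c\,\omega\sqrt D\to\infty$. Both error probabilities tend to zero. ∎

**Lemma 7** $|\chi(\theta)|\le Ca^2|\theta|+Cbw\,\theta^2+C\,I(|\theta|>1/2)$.

**Proof.** Let $H_j$ be the orthonormal Hermite polynomials. By Mehler's formula,
$$\chi(\theta)=\sum_{j\ge1}\gamma_j\theta^j,\qquad \gamma_j=\int\frac{\{E[H_j(z)f(y\mid z)]\}^2}{\bar f(y)}\,dy .$$
Write (13) as the sum of the three terms
$$f_0(y-az),\qquad b\,\iota(z)\Big\{\phi_0-\frac{\phi_-+\phi_+}2\Big\},\qquad b\,\iota(z)\frac z{2w}(\phi_+-\phi_-).$$

Let $\gamma_j'$ be the integral defining $\gamma_j$, with $f(y\mid z)$ in the numerator replaced by the first term. By (14), $\bar f\ge\frac12Ef_0(y-az)$. In the Gaussian model with conditional density $f_0(y-az)$, the $\chi^2$-divergence of the joint law of $(y,z)$ from the product of its marginals is $a^2$. Hence $\sum_{j\ge1}\gamma_j'\le2a^2$. This proves the lemma when $b=0$.

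For $b>0$, (14) also gives $\int\phi_0^2/\bar f\le C/(bw)$ and $\int\phi_\pm^2/\bar f\le C$. Therefore
$$\gamma_j\le3\gamma_j'+C\,\frac bw\,\{E[H_j(z)\iota(z)]\}^2+Cb^2\{E[H_j(z)\iota(z)z/w]\}^2 .$$
We use this inequality in three ways.

- For $j=1$, the middle term vanishes by symmetry, and the last term is at most $Cb^2w^4\le Ca^2$. So $\gamma_1\le Ca^2$.
- Cramér's inequality $|H_j(z)|\le1.09\exp(z^2/4)$ gives $\gamma_j\le C(a^2+bw)$ for every $j$.
- Parseval's identity gives $\sum_j\gamma_j\le C(a^2+b+b^2w)\le C$.

The first two bounds prove the claim for $|\theta|\le1/2$, and the third proves it for $|\theta|>1/2$. ∎

## References

G. Arpino and R. Venkataramanan. Statistical-computational tradeoffs in mixed sparse linear regression. *COLT*, 2023.

A. S. Bandeira, D. Kunisky, and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

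A. Belloni and V. Chernozhukov. $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Annals of Statistics*, 39, 2011.

M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

M. Brennan, G. Bresler, S. B. Hopkins, J. Li, and T. Schramm. Statistical query algorithms and low-degree tests are almost equivalent. *COLT*, 2021.

R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. *FOCS*, 2025.

D. Choo and T. d'Orsi. The complexity of sparse tensor PCA. *NeurIPS*, 2021.

L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications*, 21, 2000.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

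C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 26, 2020.

S. B. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

S. B. Hopkins, J. Shi, and D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

A. Juditsky and Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 4, 2014.

J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*, 2024.

R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46, 1978.

T. G. Kolda and B. W. Bader. Tensor decompositions and applications. *SIAM Review*, 51, 2009.

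D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

X. Li, D. Xu, H. Zhou, and L. Li. Tucker tensor regression and neuroimaging analysis. *Statistics in Biosciences*, 10, 2018.

W. Lu, Z. Zhu, and H. Lian. High-dimensional quantile tensor regression. *Journal of Machine Learning Research*, 21, 2020.

W. Lu, Z. Zhu, R. Li, and H. Lian. Statistical performance of quantile tensor regression with convex regularization. *Journal of Multivariate Analysis*, 200, 2024.

Y. Luo and A. R. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *Annals of Statistics*, 52, 2024.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NIPS*, 2012.

Y. Romano, E. Patterson, and E. Candès. Conformalized quantile regression. *NeurIPS*, 2019.

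P. J. Rousseeuw and M. Hubert. Regression depth. *Journal of the American Statistical Association*, 94, 1999.

Y. Shen, J. Li, J.-F. Cai, and D. Xia. Computationally efficient and statistically optimal robust low-rank matrix and tensor estimation. arXiv:2203.00953, 2022.

J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

A. Zhang, Y. Luo, G. Raskutti, and M. Yuan. ISLET: Fast and optimal low-rank tensor regression via importance sketching. *SIAM Journal on Mathematics of Data Science*, 2, 2020.

C. Zhang, J. Shen, and P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*, 2020.

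Y. Zhang, M. J. Wainwright, and M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

H. Zhou, L. Li, and H. Zhu. Tensor regression with applications in neuroimaging data analysis. *Journal of the American Statistical Association*, 108, 2013.
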